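\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Exact Order of Convergence of Optimal Discretizations of Semialgebraic Semi-Infinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounding-focused discretization methods select $k$ constraints of a semi-infinite program (SIP) so as to maximize the resulting lower bound. We ask whether, on a fixed nonconvex instance, the best such bound has an exact order of convergence. We prove that it does whenever the data are semialgebraic, with no convexity, constraint qualification, or lower-level regularity assumption. The number of points needed for accuracy $\eps$ is $\eps^{-\alpha+o(1)}$. The exponent $\alpha$ is the common value of two dual problems over semialgebraic probability distributions, and it can be computed to any precision. The same holds for generalized discretizations. When the index set is an interval, $\alpha$ is rational, and the optimal bounds converge either geometrically or at an exact power rate. Finally, we show that the Blankenship--Falk algorithm attains the optimal order under lower-level quadratic growth. On general semialgebraic SIPs it need not have an order, and its order cannot be computed even when it exists.
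\end{abstract}

\section{Introduction}

A semi-infinite program (SIP) imposes a constraint on a finite-dimensional decision for every element of an infinite index set:
\begin{equation}\label{sip}
v^*:=\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le 0,\ \ \forall y\in Y. \tag{SIP}
\end{equation}
We assume that $X\subset\R^{d_x}$ and $Y\subset\R^{d_y}$ are nonempty compact semialgebraic sets, that $f$ and $g$ are continuous semialgebraic functions, and that \eqref{sip} is feasible. All polynomial SIPs on compact semialgebraic sets are of this form. To exclude a trivial case, we also assume $\min_X f<v^*$.

Let $G(x):=\max_{y\in Y}g(x,y)$ be the lower-level value function. Global methods bound $v^*$ from below by keeping only a finite set $Y_d\subset Y$ of constraints:
\begin{equation}\label{lbp}
v(Y_d):=\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le 0,\ \ \forall y\in Y_d. \tag{LBP}
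\end{equation}
The algorithm of Blankenship and Falk (BF) \cite{BF} starts from $Y_d=\emptyset$. At iteration $k$ it finds a solution $x^k$ of \eqref{lbp} and adds a maximizer of $g(x^k,\cdot)$ to $Y_d$. Turan, J\"aschke, and Kannan \cite{TJK} propose to optimize the bound instead. When its max-min problems are solved globally, their Algorithm \texttt{OPT} produces the values
\[
v_k:=\sup\{v(Y_d): |Y_d|\le k\},
\]
which no discretization method can exceed.

Existing results say little about how fast $v_k\to v^*$ on a given nonconvex instance. Under Lipschitz assumptions, $v^*-v_k=O(k^{-1/\min\{d_x,d_y\}})$ \cite[Theorem~4]{TJK}. This estimate is inherited from the BF algorithm and can be far from the truth.

\begin{example}\label{ex:quartic}
Let $X=[-1,1]^2$, $Y=[-1,1]$, $f(x)=x_2$, and $g(x,y)=x_1^4-(x_1-y)^2-x_2$, so that $v^*=0$. For small $\eps$, we have $v(Y_d)>-\eps$ exactly when every $x_1$ is at distance less than $(x_1^4+\eps)^{1/2}$ from $Y_d$. The interval $|x_1|\le\eps^{1/4}$ alone requires $\eps^{-1/4}/\sqrt2$ points. A grid of mesh $\eps^{1/2}$ on that interval, together with the points $\pm1/j$ for $j\le\eps^{-1/4}+1$, is sufficient. Hence $v^*-v_k=\Theta(k^{-4})$, whereas the general estimate gives $O(k^{-1})$.
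\end{example}

Example~\ref{ex:quartic} suggests our question: \emph{does every instance have an exact order of convergence, and can that order be determined from the data?} Quantifier elimination does not settle this, because the number of variables in the definition of $v_k$ grows with $k$. Indeed, we show that both answers are negative for the BF algorithm. For optimal discretizations, both are positive.

Section~\ref{sec:order} proves this result and sharpens it for interval index sets. Section~\ref{sec:bf} treats the BF algorithm, Section~\ref{sec:gen} gives extensions, and Section~\ref{sec:future} lists what remains open. The appendices collect the standard facts (F1)--(F6) that we use and the deferred proofs.

\paragraph*{Notation}
We write $I^d:=(0,1)^d$ and $\vol$ for Lebesgue measure. After scaling, $X\subset I^{d_x}$. A polynomial is \emph{normalized} if its largest coefficient in absolute value is $\pm1$. For a normalized $Q$, the set $L(Q,\delta):=\{t\in I^d:|Q(t)|\le\delta\}$ is called a \emph{layer}. A \emph{family} is a collection of sets or maps that depends semialgebraically on $\eps$ and possibly on further parameters, which we suppress. Claims about a family are made for all sufficiently small $\eps>0$. The threshold on $\eps$ and the constants $C$ do not depend on the parameters. Exponents of $\eps$ used to define families are taken to be rational.

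\section{The order of optimal discretizations}\label{sec:order}

Define
\[
X_\eps:=\{x\in X:f(x)\le v^*-\eps\},\qquad R_y:=\{x\in X:g(x,y)>0\}.
\]
The relatively open sets $R_y$ cover the compact set $X_\eps$. Let $N(\eps)$ be the size of a smallest subcover. Then
\begin{equation}\label{eq:equiv}
v^*-v_k<\eps\iff N(\eps)\le k.
\end{equation}

For convex SIPs with a Slater point, $N(\eps)\le d_x$ \cite{Shapiro}, \cite[Proposition~2]{TJK}. Still \cite{Still} bounds the error of a grid in terms of its mesh and the growth at the minimizer. Seidel and K\"ufer \cite{SK} obtain local quadratic convergence of a sensitivity-based method under regularity assumptions. These are upper bounds under structural hypotheses. In tame geometry, Ma\v r\'ikov\'a and Walsberg \cite{MW} show that a semialgebraic metric space has rational or infinite Hausdorff dimension, and And\'ujar Guerrero \cite{AG} studies when definable families have finite transversals. Our sets $R_y$ need not resemble balls of any metric. We know of no earlier result giving a growth exponent for minimal subcovers by arbitrary semialgebraic families.

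\subsection{Certificates}

A \emph{semialgebraic distribution} is the law of $\phi(t)$, where $t$ is uniform on a semialgebraic set $Z\subset[0,1]^q$ of positive volume and $\phi$ is a semialgebraic map.

\begin{definition}\label{def:cert}
A \emph{lower certificate of exponent $a$} is a family of semialgebraic distributions $\mu_\eps$ on $X_\eps$ such that $\mu_\eps(R_y)\le\eps^a$ for all $y\in Y$. An \emph{upper certificate of exponent $b$} is a family of semialgebraic distributions $\nu_\eps$ on $Y$ such that $\nu_\eps\{y:x\in R_y\}\ge\eps^b$ for all $x\in X_\eps$. Let $a^*\ge0$ be the supremum of the exponents of lower certificates, and $b^*$ the infimum of the exponents of upper certificates.
\end{definition}

A certificate is a single finite formula that is valid at every small accuracy. An optimal discretization, in contrast, may change arbitrarily with $\eps$.

\subsection{Convergence guarantees}

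Our main result says that certificates capture the true size of an optimal discretization.

\begin{theorem}\label{thm:main}
The limit
\[
\alpha:=\lim_{\eps\downarrow0}\frac{\log N(\eps)}{\log(1/\eps)}
\]
exists and is finite, and $\alpha=a^*=b^*$. If $\alpha>0$, then $v^*-v_k=k^{-1/\alpha+o(1)}$. If $\alpha=0$, then $v^*-v_k$ decays faster than every power of $k$. Moreover, there is an algorithm that takes formulas with rational coefficients for $X,Y,f,g$ and computes $\alpha$ to any prescribed precision.
\end{theorem}

The core of the proof is the next statement, established in Section~\ref{sec:gap}.

\begin{proposition}\label{prop:gap}
For every rational $b>a^*$ there is an upper certificate of exponent $b$.
\end{proposition}

We also need a semialgebraic substitute for volume. The following lemma is a weak but effective form of a theorem of Comte, Lion, and Rolin \cite{CLR}.

\begin{lemma}\label{lem:vol}
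Each semialgebraic set $E\subset[0,1]^n$ can be assigned a number $m(E)\in[0,\vol E]$, positive when $\vol E>0$, with the following properties. On any family, $m$ is a semialgebraic function of the parameters, and a formula for it can be computed. For any family and any fixed $c,\eta>0$,
\begin{equation}\label{eq:vol}
m(E)\le\tau\ \text{ and }\ \tau\ge\eps^c\quad\Longrightarrow\quad\vol E\le\eps^{-\eta}\tau .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The supremum of the Lebesgue numbers $\rho\le1$ of the cover $\{R_y\}$ of $X_\eps$ is a positive semialgebraic function of $\eps$. By (F3) it exceeds a power of $\eps$, so $N(\eps)\le\eps^{-C}$.

A lower certificate gives $N(\eps)\ge\eps^{-a}$ by the union bound. In particular, $a^*<\infty$. An upper certificate gives $N(\eps)\le C\eps^{-b}\log(1/\eps)$ by (F6). Therefore
\[
a^*\le\liminf_{\eps\downarrow0}\frac{\log N(\eps)}{\log(1/\eps)}\le\limsup_{\eps\downarrow0}\frac{\log N(\eps)}{\log(1/\eps)}\le b^*,
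\]
and Proposition~\ref{prop:gap} gives $b^*\le a^*$. The claims on $v_k$ follow from \eqref{eq:equiv}.

To compute $\alpha$, enumerate all rationals $a,b$ and all formulas with rational coefficients, possibly with free parameters, for a set $Z_\eps\subset[0,1]^q$ and a map $\phi_\eps$ on it. Use (F1) to decide whether, for some parameter value and all small $\eps$, we have $m(Z_\eps)>0$ and
\[
\phi_\eps(Z_\eps)\subset X_\eps,\qquad m(\phi_\eps^{-1}R_y)\le\eps^a\,m(Z_\eps)\quad\forall y\in Y.
\]
Decide the same question for the conditions
\[
\phi_\eps(Z_\eps)\subset Y,\qquad m(\{t\in Z_\eps:x\in R_{\phi_\eps(t)}\})\ge\eps^b\,m(Z_\eps)\quad\forall x\in X_\eps.
\]
By (F3), $m(Z_\eps)$ exceeds a power of $\eps$. So by \eqref{eq:vol}, exchanging $m$ and $\vol$ costs an arbitrarily small amount in the exponent. A successful test thus proves $\alpha\ge a$ or $\alpha\le b$, respectively. Conversely, some test succeeds for every $a<a^*$ and every $b>b^*$. Stop when the proved bounds are close enough.
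\end{proof}

By (F6), independent samples from a suitable upper certificate come arbitrarily close to the order of \texttt{OPT}. The next example shows that every positive rational is an exponent, and that smoothness cannot replace semialgebraicity.

\begin{example}
Let $X=[0,1]^2$, $Y=[0,1]$, $f(x)=-\varphi(x_2)$, and $g(x,y)=\psi(x_2)^2-(x_1-y)^2$, where $\varphi,\psi$ are continuous, strictly increasing, and zero at the origin. Then $v^*=0$ and $N(\eps)=\Theta\bigl(1/\psi(\varphi^{-1}(\eps))\bigr)$. The choice $\varphi(t)=t^q$, $\psi(t)=t^p$ gives $\alpha=p/q$. For the $C^\infty$ functions $\varphi(t)=e^{-1/t}$ and $\psi(t)=e^{-(2+\sin\log t)/t}$, the ratio $\log N(\eps)/\log(1/\eps)$ has lower limit $1$ and upper limit $3$.
\end{example}

For interval index sets we can say more.

\begin{theorem}\label{thm:interval}
If $Y$ is an interval, then $\alpha$ is rational and $N(\eps)=O(\eps^{-\alpha}\log(1/\eps))$. Consequently, either $v^*-v_k=O(e^{-ck})$ for some $c>0$, or $v^*-v_k=k^{-r+o(1)}$ for a positive rational $r$.
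\end{theorem}

\subsection{Constructing upper certificates}\label{sec:gap}

We first cover all but a very thin part of $X_\eps$, using a number of semialgebraic operations that does not depend on $\eps$. The thin part cannot be ignored: two cuts may remove both sides of a hypersurface while the hypersurface itself needs many more. We handle it by induction on dimension.

\begin{definition}
A family $A\subset X_\eps$ is \emph{$b$-cheap} if there are a rational constant $c\ge0$ and families $H\subset[0,1]^q$ and $\zeta:H\to Y$ such that
\[
\vol H\le\eps^c,\qquad \vol\{w\in H:x\in R_{\zeta(w)}\}\ge\eps^{c+b}\quad\forall x\in A.
\]
We call $(H,\zeta,c)$ a \emph{witness}.
\end{definition}

A witness for $X_\eps$ is an upper certificate of exponent $b$. A union of a fixed number $n$ of $b$-cheap families is $b'$-cheap for every $b'>b$. To see this, put $c=\max_i c_i$, pad the sets $H_i$ to a common dimension, and take the union of the sets $H_i\times[0,\eps^{c-c_i}]\times(\frac{i-1}{n},\frac in)$.

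The first lemma adapts the idea of covering by thresholds in boundedly many rounds, which comes from distributed algorithms for covering problems \cite{KMW}.

\begin{lemma}\label{lem:peel}
Let $\phi:I^d\to X_\eps$ be a family of maps, $b>a^*$, and $M>0$. There is a family $Z\subset I^d$ with $\vol Z\le\eps^M$ such that $\phi(I^d\setminus Z)$ is $b$-cheap.
\end{lemma}

\begin{proof}
Fix rationals $a>a^*$ and $\eta>0$ with $a+5\eta<b$. Put $A_y:=\phi^{-1}(R_y)$.

\emph{Step 1: some cut is large.} For any family $Z\subset I^d$ and any rational $z>0$, we claim that
\begin{equation}\label{eq:heavy}
m(Z)\ge\eps^z\quad\Longrightarrow\quad\vol(Z\cap A_y)\ge\eps^{z+a}\ \text{ for some }y\in Y.
\end{equation}
Otherwise, for arbitrarily small $\eps$, some parameter value satisfies $m(Z)\ge\eps^z$ and $m(Z\cap A_y)<\eps^{z+a}$ for all $y$. This condition is semialgebraic. By (F2) and (F3), such a parameter can be chosen semialgebraically for all small $\eps$. By \eqref{eq:vol}, the image under $\phi$ of the uniform distribution on $Z$ is then a lower certificate of every exponent below $a$. This contradicts $a>a^*$.

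\emph{Step 2: a parametrization of the cuts.} We construct a family $\zeta:[0,1]^q\to Y$ and a constant $c$ such that
\begin{equation}\label{eq:net}
\vol\{w:\vol(A_y\,\triangle\,A_{\zeta(w)})\le\eps^{M+a+3\eta}\}\ge\eps^c\qquad\forall y\in Y.
\end{equation}
By (F1), $A_y$ is given by a fixed Boolean combination of sign conditions on a fixed number of polynomials of degree at most some $D_0$. Divide each nonzero polynomial by a positive number to normalize it, and list all coefficients in a vector $\kappa(y)\in[-1,1]^q$.

Suppose $\|\kappa(y)-\kappa(y')\|_\infty\le2\rho<1$. Then the same polynomials vanish identically for $y$ and $y'$, and the signs of the others differ only in layers $L(Q,C\rho)$. By (F5), $\vol(A_y\triangle A_{y'})\le C\rho^{1/D_0}$. Let $\rho$ be a sufficiently high power of $\eps$. By (F2), choose $\zeta(w)$ with $\|\kappa(\zeta(w))-(2w-\mathbf 1)\|_\infty\le\rho$ whenever possible, and arbitrarily otherwise. For a given $y$, the points $w$ with $\|\kappa(y)-(2w-\mathbf 1)\|_\infty\le\rho$ have volume at least $(\rho/2)^q$. This proves \eqref{eq:net}.

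\emph{Step 3: one round.} Let $Z_0\subset I^d$ be a family with $\vol Z_0\le\eps^z$, where $0\le z\le M$. Put $\tau:=\eps^{z+a+3\eta}$ and $H_0:=[0,1]^q$. Define
\begin{align*}
Z_{i+1}&:=\bigl\{t\in Z_i: m(\{w\in H_i:t\in A_{\zeta(w)}\})<\eps^{i\eta+a+5\eta}\bigr\},\\
H_{i+1}&:=\bigl\{w\in H_i: m(Z_{i+1}\cap A_{\zeta(w)})\ge\tau\bigr\}.
\end{align*}
Fubini's theorem and \eqref{eq:vol} give
\[
\tau\vol H_{i+1}\le\int_{Z_{i+1}}\vol\{w\in H_i:t\in A_{\zeta(w)}\}\,dt\le\eps^{z}\,\eps^{i\eta+a+4\eta}.
\]
Thus $\vol H_i\le\eps^{i\eta}$ for each $i$. It follows that $\phi(Z_i\setminus Z_{i+1})$ is $(a+5\eta)$-cheap, with witness $(H_i,\zeta,i\eta)$.

Fix an integer $n>c/\eta$, and suppose that $m(Z_n)\ge\eps^{z+2\eta}$. By \eqref{eq:heavy} and \eqref{eq:net}, all $w$ in a set of volume at least $\eps^c$ satisfy
\[
\vol(Z_i\cap A_{\zeta(w)})\ge\vol(Z_n\cap A_{\zeta(w)})\ge\tfrac12\eps^{z+a+2\eta}>\eps^{-\eta/2}\tau\qquad\forall i\le n.
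\]
By \eqref{eq:vol}, these $w$ all belong to $H_n$. This contradicts $\vol H_n\le\eps^{n\eta}<\eps^c$. Hence $m(Z_n)<\eps^{z+2\eta}$, and so $\vol Z_n\le\eps^{z+\eta}$.

Start from $Z_0=I^d$ and $z=0$, and perform $\lceil M/\eta\rceil$ rounds. The remaining set has volume at most $\eps^M$. The image of the removed set is a union of a fixed number of $(a+5\eta)$-cheap families.
\end{proof}

The next lemma passes from low-dimensional sets to their neighborhoods.

\begin{lemma}\label{lem:thick}
Let $1\le d\le d_x$. Suppose that every family of subsets of $X_\eps$ of dimension less than $d$ is $b$-cheap for every $b>a^*$. Then, for each such family $V$ and each $b>a^*$, there is a constant $C_1$ such that $\{x\in X_\eps:\dist(x,V)\le\eps^{C_1}\}$ is $b$-cheap.
\end{lemma}

The last lemma replaces many thin layers by a few somewhat thicker ones. It is essential that the number $J$ below does not depend on $M$ or on the complexity of $B$.

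\begin{lemma}\label{lem:layers}
Fix integers $d,D\ge1$ and numbers $\beta,\eta,M>0$, and put $J:=\binom{D+d}{d}$. Let $B\subset I^d$ be a family with the following property: every finite list of points of $B$ has at least a fraction $\eps^\beta$ of its entries in one layer $L(Q,\eps^M)$ with $\deg Q\le D$. Let $\gamma:I^d\to B$ be a $C^r$ chart as in (F4), with $r\eta\ge M$. Then each box
\[
K_u:=\{u'\in I^d:\|u'-u\|_\infty<\eps^\eta\},\qquad u\in I^d,
\]
is mapped by $\gamma$ into a single layer $L(Q,\eps^{M-\beta J-1})$ with $\deg Q\le D$.
\end{lemma}

The induction below, through charts and hypersurfaces of bounded degree, is patterned on that of Pila and Wilkie \cite{PW}.

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We show by induction on $d\le d_x$ that every family $V\subset X_\eps$ of dimension at most $d$ is $b$-cheap for every $b>a^*$. Taking $V=X_\eps$ then proves the proposition.

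A family of single points is $0$-cheap: choose a cut that removes the point and let $\zeta$ be constant. Finite members of a family have bounded cardinality, so the case $d=0$ follows.

Let $d\ge1$. By (F4), we may assume $V=\phi(I^d)$ with $\phi$ uniformly Lipschitz. Fix rationals $b_1>a^*$ and $\eta>0$ with $b_1+d\eta<b$. Put $A_y:=\phi^{-1}(R_y)$. By (F1), there is a $D$ such that the boundary of each $A_y$ lies in the zero set of a normalized polynomial $Q_y$ of degree at most $D$. All polynomials $Q$ below are normalized and of degree at most $D$.

\emph{Step 1: a thin layer is cheap.} The sets $\phi(\{t\in I^d:|Q(t)|=\delta\})$, with parameters $Q$ and $\delta\in(0,1)$, have dimension less than $d$. By induction and Lemma~\ref{lem:thick}, their $\eps^{C_1}$-neighborhoods in $X_\eps$ are $b_1$-cheap for some $C_1$. By (F5), for small $\delta$ every point of $L(Q,\delta)$ is within $C\delta^{1/(dD)}$ of $I^d\setminus L(Q,\delta)$. It is therefore equally close to a point where $|Q|=\delta$. Hence there is an integer $C_2$ such that the family $\phi(L(Q,\eps^{C_2}))$ is $b_1$-cheap. Let $(H_Q,\zeta_Q,c')$ be a witness.

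\emph{Step 2: most points are cheap.} Put $\beta:=b_1+\eta$ and choose an integer $M\ge C_2+\beta J+1$. Lemma~\ref{lem:peel} gives a family $Z$ with $\vol Z\le\eps^{d(M+1)}$ such that $\phi(I^d\setminus Z)$ is $b_1$-cheap, with some witness $(H,\zeta,c)$. Define
\[
H(t):=\{w\in H:t\in A_{\zeta(w)}\},\qquad B:=\{t\in I^d:m(H(t))<\eps^{c+\beta}\}.
\]
Then $\phi(I^d\setminus B)$ is $\beta$-cheap.

\emph{Step 3: the remaining points lie in layers.} Let $t\in B$. By \eqref{eq:vol}, $\vol H(t)\le\frac12\eps^{c+b_1}$. The bound on $\vol Z$ gives a point $t'\in I^d\setminus Z$ with $\|t-t'\|\le C\eps^{M+1}$. Therefore
\[
\vol\bigl(H(t')\setminus H(t)\bigr)\ge\tfrac12\eps^{c+b_1}\ge\eps^\beta\vol H.
\]
For $w\in H(t')\setminus H(t)$, the segment from $t$ to $t'$ meets the boundary of $A_{\zeta(w)}$. So $t\in L(Q_{\zeta(w)},\eps^M)$. Averaging over $w\in H$ shows that $B$ satisfies the hypothesis of Lemma~\ref{lem:layers}.

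\emph{Step 4: the remaining points are cheap.} By (F4), cover $B$ by a fixed number of $C^r$ charts with $r\eta\ge M$, and let $\gamma$ be one of them. By Lemma~\ref{lem:layers} and (F2), we can choose $Q(u)$ semialgebraically so that $\gamma(K_u)\subset L(Q(u),\eps^{C_2})$. Define
\[
H':=\{(u,w):u\in I^d,\ w\in H_{Q(u)}\},\qquad\zeta'(u,w):=\zeta_{Q(u)}(w).
\]
Then $\vol H'\le\eps^{c'}$. A point $x=\phi(\gamma(u'))$ belongs to $\phi(L(Q(u),\eps^{C_2}))$ for every $u\in K_{u'}$, and $\vol K_{u'}\ge\eps^{d\eta}$. So the pairs $(u,w)\in H'$ with $x\in R_{\zeta'(u,w)}$ have volume at least $\eps^{c'+b_1+d\eta}$.

Thus $V$ is a union of a fixed number of $(b_1+d\eta)$-cheap families, and it is $b$-cheap.
\end{proof}

\section{Comparison with feasibility-focused discretization}\label{sec:bf}

Run the BF algorithm with zero feasibility tolerance. Let $N_{BF}(\eps)$ be the number of iterations whose lower bound is at most $v^*-\eps$. Clearly $N_{BF}(\eps)\ge N(\eps)$.

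Our first result shows that optimizing the bound cannot improve the order when the lower level is regular. It applies to Example~\ref{ex:quartic} and to \cite[Example~5]{TJK}. The proof is a multiscale version of the packing argument for farthest-point clustering \cite{Gonzalez}.

\begin{proposition}\label{prop:regular}
Suppose there are $c_1,c_2>0$ and a map $y^*:X\to Y$ such that
\[
c_1\|y-y^*(x)\|^2\le G(x)-g(x,y)\le c_2\|y-y^*(x)\|^2\qquad\forall x\in X,\ y\in Y.
\]
Then $N_{BF}(\eps)=O(N(\eps)\log(1/\eps))$. In particular, $N_{BF}(\eps)=\eps^{-\alpha+o(1)}$.
\end{proposition}

Without such an assumption, neither the existence nor the computability in Theorem~\ref{thm:main} carries over. We use a standard type of encoding of counter machines in dynamical systems (cf.\ \cite{Minsky,KCG}).

\begin{theorem}\label{thm:wild}
There are semialgebraic SIPs with rational data, on which every BF subproblem has a unique solution, such that the following hold for $\lambda(\eps):=\log N_{BF}(\eps)/\log(1/\eps)$.
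\begin{enumerate}
\item On one instance, $\lambda(\eps)$ has no limit as $\eps\downarrow0$.
\item On a computable sequence of instances, $\lambda(\eps)$ converges to either $1$ or $2$, and no algorithm can decide which.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a counter machine with $n$ states and $l$ registers, whose halting state loops forever. Mark some states as \emph{fast}. Store a register value $i$ as $2^{-i}$, and let
\[
\Sigma:=[0,\tfrac12]\times\{\tfrac1n,\tfrac2n,\dots,1\}\times\bigl([0,\tfrac12]\cup\{1\}\bigr)^l .
\]
Define $T:\Sigma\to[0,1]^{l+2}$ as follows. On the last $l+1$ coordinates it performs one machine step, by halving a register or by doubling it unless it equals $1$. It maps the first coordinate $s$ to $s-s^2$ in fast states and to $s-s^3$ otherwise. This map is polynomial on each component of $\Sigma$. Let $z^1$ encode the initial configuration, with first coordinate $\frac12$. Put $z^{k+1}:=T(z^k)\in\Sigma$ and $s_k:=z^k_1$.

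Define
\[
\ell(z,u):=-u_1+u_1^3\|z-u\|_\infty\le0,\qquad p(z,y):=z_1-2\|z-y\|_\infty^{1/3}.
\]
Consider the SIP with $X=\{(z,t)\in\Sigma\times[-1,1]:t\ge\ell(z,z^1)\}$, $Y=\Sigma$, $f=t$, and
\[
g((z,t),y)=\max\{p(z,y),\ \ell(z,T(y))\}-t .
\]
Here $G(z,t)=z_1-t$, so $v^*=0$. When $z_1>0$, the only lower-level maximizer is $y=z$.

We claim that $x^k=(z^k,-s_k)$. By induction, the constraints at iteration $k$ are $t\ge\ell(z,z^j)$ for $j\le k$ and $t\ge p(z,z^j)$ for $j<k$. The constraint $t\ge\ell(z,z^k)$ forces $t\ge-s_k$, with equality only at $z=z^k$. For $j<k$ we have $s_j-s_k\ge s_j^3\ge s_k^3$. Hence $\ell(z^k,z^j)\le-s_k$ and $p(z^k,z^j)\le-s_k$, which proves the claim. In particular, $N_{BF}(s_k)=k$.

Let $F(k)$ count the fast steps among the first $k-1$. A fast step raises $1/s$ by an amount in $[1,2]$. Any other step raises $1/s^2$ by an amount in $[2,4]$. By induction,
\[
\max\{F(k),\sqrt{2k}\}\le1/s_k\le2F(k)+2\sqrt k .
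\]
For the first statement, use a machine that works in phases. Each phase replaces a register value $i$ by $2^i$ in $\Theta(2^i)$ steps, and exactly the odd phases are fast. At the end of an odd phase $F(k)=\Theta(k)$, and at the end of an even phase $F(k)=O(\log k)$. So $\lambda(s_k)$ has both $1$ and $2$ as limit points.

For the second statement, let the halting state be the only fast state. Then $\lambda(\eps)\to1$ if the machine halts, and $\lambda(\eps)\to2$ otherwise. Halting of counter machines is undecidable \cite{Minsky}.
\end{proof}

\section{Generalizations}\label{sec:gen}

The proof of Theorem~\ref{thm:main} uses only that the sets $X_\eps$ are compact and that $\{R_y\}$ is a semialgebraic open cover of them. In particular, $Y$ need not be compact.

\paragraph*{Generalized discretizations}
Let $Y$ be convex. The generalized cuts of \cite{Djelassi,TJK} have the form $g(x,\mathrm{proj}_Y(Ax+b))\le0$. They are continuous and semialgebraic, and together they define the feasible set of \eqref{sip}. We may therefore use all pairs $(A,b)$ as the index set. It follows that the optimal generalized discretizations of \cite{TJK} (Algorithm \texttt{G-OPT}) also have an exact and computable exponent $\alpha^G\le\alpha$. No bound on $A$ is needed and, unlike in \cite[Theorem~7]{TJK}, the lower-level solution map may be discontinuous. The same holds for any semialgebraic class of continuous decision rules that contains the constants.

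\paragraph*{Several constraints and integer variables}
For finitely many semi-infinite constraints, take the disjoint union of the index sets. Bounded integer variables are already covered, since finite sets are semialgebraic.

\section{Future work}\label{sec:future}

Three questions remain open. First, we have proved that $\alpha$ is rational only for interval index sets. We do not know whether the supremum defining $a^*$ is always attained, which would imply rationality in general. Second, our proof does not show that the factor $\eps^{o(1)}$ is polylogarithmic. Third, the algorithm in Theorem~\ref{thm:main} is an exhaustive search with no useful bound on its running time. Efficient ways to find certificates for structured classes would show in advance whether solving max-min problems can improve on the BF algorithm.

\appendix

\section{Review of semialgebraic geometry}

Where no other source is given, see \cite{BCR,vdD}.

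\begin{description}
\item[(F1) Quantifier elimination.] Sets defined by first-order formulas over the real field are semialgebraic, and sentences with rational coefficients are decidable. The members of a family are described by one Boolean combination of sign conditions on boundedly many polynomials of bounded degree. The product of those polynomials that are not identically zero vanishes on the boundary of the member. The members have boundedly many connected components, and the family has finite VC dimension.
\item[(F2) Choice.] One can select a point semialgebraically from each nonempty member of a family.
\item[(F3) Asymptotics.] A semialgebraic subset of $(0,1)$ that accumulates at $0$ contains an interval $(0,\eps_0)$. A positive semialgebraic function is asymptotic to $c\eps^r$ as $\eps\downarrow0$, with $c>0$ and $r$ rational. If $r\ne0$, its derivative is asymptotic to $cr\eps^{r-1}$. Within a family, $r$ takes finitely many values \cite{Miller}.
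\item[(F4) Yomdin--Gromov charts \cite{PW}.] Fix $r\ge1$ and a family of nonempty sets $V\subset I^n$ of dimension at most $d$. Then $V$ is the union of the images of a fixed number of families of $C^r$ maps $I^d\to V$ whose partial derivatives of order at most $r$ are bounded by $1$.
\item[(F5) Remez inequality \cite{BG}.] If $Q$ is normalized and of degree at most $D$, then $\vol L(Q,\delta)\le C\delta^{1/D}$, where $C$ depends only on $d$ and $D$.
\item[(F6) Random nets \cite{HW,BEHW}.] Fix a semialgebraic family of sets. For any probability distribution and any $p\in(0,1]$, a sample of $Cp^{-1}\log(2/p)$ independent points meets all members of probability at least $p$, with probability at least $1/2$. The constant depends only on the VC dimension.
\end{description}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:vol}}

For $n=0$, let $m(E)$ be $1$ if $E$ is nonempty and $0$ otherwise. For $n\ge1$, let $E_t$ be the slice of $E$ with first coordinate $t$. Put $F(t):=m(E_t)$ and
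\[
m(E):=\sup\{h\,|T|:\ T\subset[0,1]\text{ is an interval on which }F\ge h\}.
\]
This is an explicit first-order definition. By induction, $m(E)\le\int_0^1F\le\vol E$.

Fix a family and $\theta\in(0,1)$. The set $\{F\ge h\}$ has at most $C$ components, each of length at most $m(E)/h$. Its measure is therefore at most $\min\{1,Cm(E)/h\}\le(Cm(E)/h)^\theta$. Integrating over $h\in(0,1]$ gives $\int_0^1F\le C_\theta\, m(E)^\theta$. By induction and Jensen's inequality,
\[
\vol E\le C\int_0^1F^{\theta^{n-1}}\le C\Bigl(\int_0^1F\Bigr)^{\theta^{n-1}}\le C'\,m(E)^{\theta^n}.
\]
This proves the positivity claim. Choosing $\theta$ with $c(1-\theta^n)<\eta$ gives \eqref{eq:vol}. \qed

\subsection{Proof of Lemma~\ref{lem:thick}}

We may assume that $b$ is rational. For every set $\sigma$ of $d$ coordinates, the projection of $V$ to these coordinates has empty interior. By (F1), it lies in the zero set of a normalized polynomial $P_\sigma$ of bounded degree. Let $\mathcal P$ be the compact set of all tuples $P=(P_\sigma)_\sigma$ of normalized polynomials with this degree bound. Put
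\[
W_P:=\{x\in X_\eps:P_\sigma(x_\sigma)=0\ \ \forall\sigma\}.
\]
Each $W_P$ has dimension less than $d$, and each member of the family $V$ lies in some $W_P$.

Choose $b'\in(a^*,b)$, and let $(H_P,\zeta_P,c)$ witness that the family $W_P$ is $b'$-cheap. Write $H_P(x):=\{w\in H_P:x\in R_{\zeta_P(w)}\}$. Let $U_P$ be the interior, relative to $X_\eps$, of
\[
\{x\in X_\eps:m(H_P(x))\ge\eps^{c+b}\}.
\]
The family $U_P$ is $b$-cheap. Since the sets $R_y$ are open, Fatou's lemma shows that $x\mapsto\vol H_P(x)$ is lower semicontinuous. So $\{x\in X_\eps:\vol H_P(x)>\frac12\eps^{c+b'}\}$ is relatively open. It contains $W_P$, and by \eqref{eq:vol} it lies in $U_P$.

Fix a small $\eps$. We claim that there is a $\rho\in(0,1]$ such that, for every $P'$, the closed $\rho$-neighborhood of $W_{P'}$ in $X_\eps$ lies in some $U_P$. Otherwise, there are tuples $P^j$ for which $\rho=1/j$ fails, and we may assume $P^j\to P$. There are then points $x^j\in X_\eps\setminus U_P$ within $1/j$ of $W_{P^j}$. Any limit point lies in $W_P\setminus U_P$, which is empty.

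The supremum of the admissible $\rho$ is a positive semialgebraic function of $\eps$. By (F3), it exceeds $\eps^{C_1}$ for some $C_1$. By (F2), choose $P$ semialgebraically so that $U_P$ contains the $\eps^{C_1}$-neighborhood of $V$ in $X_\eps$. Then $(H_P,\zeta_P,c)$ is the required witness. \qed

\subsection{Proof of Lemma~\ref{lem:layers}}

Constants in this proof depend only on $d,D,r$. Let $\tilde\gamma$ be the Taylor polynomial of $\gamma$ of degree $r-1$ at $u$. Then $\|\gamma-\tilde\gamma\|\le C\eps^M$ on $K_u$. Let $\Lambda:I^d\to K_u$ be an affine bijection. Put $n:=Dr$ and $\omega(z):=(z,z^n,\dots,z^{n^{d-1}})$. For every polynomial $Q$ of degree at most $D$, define
\[
p_Q:=Q\circ\tilde\gamma\circ\Lambda\circ\omega .
\]
The polynomial $Q\circ\tilde\gamma\circ\Lambda$ has degree less than $n$. By uniqueness of base-$n$ expansions, it has the same nonzero coefficients as $p_Q$. The $p_Q$ form a space $E$ of univariate polynomials of bounded degree, of dimension $j\le J$. Let $\|\cdot\|$ be the Euclidean norm of the coefficients. If $j=0$, any normalized $Q$ satisfies the conclusion, so assume $j\ge1$.

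The Wronskian of an orthonormal basis of $E$ is a nonzero polynomial. Orthonormal $j$-tuples of polynomials of bounded degree form a compact set. So the Wronskian has absolute value at least a constant $c>0$ at some $z_0\in[\frac14,\frac34]$. The Wronskian matrix has bounded entries, and hence
\[
\max_{i<j}|p^{(i)}(z_0)|\ge c'\|p\|\qquad\forall p\in E.
\]
All derivatives of $p$ are bounded by $C\|p\|$ on $[0,1]$. Thus there is an interval $T\subset(0,1)$ of constant length with the following property: for each $p\in E$, some $i<J$ satisfies $|p^{(i)}|\ge c'\|p\|/2$ throughout $T$.

Take $\lceil J\eps^{-\beta}\rceil$ equally spaced points of $T$, and map them into $B$ by $\gamma\circ\Lambda\circ\omega$. By hypothesis, some normalized $Q$ satisfies $|Q|\le\eps^M$ at $J$ of the images. Then $|p_Q|\le C\eps^M$ at $J$ points of $T$ whose mutual distances are at least $\eps^\beta/C$. Let $i<J$ be the index associated with $p_Q$. The mean value theorem for divided differences, applied to $i+1$ of these points, gives a point of $T$ where $|p_Q^{(i)}|\le C\eps^{M-\beta i}$. Therefore $\|p_Q\|\le C\eps^{M-\beta J}$. It follows that $|Q\circ\gamma|\le C\eps^{M-\beta J}\le\eps^{M-\beta J-1}$ on $K_u$. \qed

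\subsection{Proof of Theorem~\ref{thm:interval}}

Assume $Y=[0,1]$, and put $e(x):=v^*-f(x)$. When $e(x)>0$, the set $S_x:=\{y\in(0,1):g(x,y)>0\}$ is a nonempty union of boundedly many open intervals. List them semialgebraically as $(p_j(x),q_j(x))$, $j=1,\dots,n$, with repetitions if necessary. On each compact set $X_\eps$, the length of the longest interval is bounded away from zero.

For $s\in[0,1]^n$ and $\rho,\eps>0$, define
\[
F(s,\rho,\eps):=\sup\Bigl\{\min_j\Bigl(1+\frac{|p_j(x)-s_j|}{q_j(x)-p_j(x)}\Bigr):\ x\in X,\ e(x)=\eps,\ \|p(x)-s\|_\infty<\rho\Bigr\},
\]
with value $1$ if the set is empty. This function is finite and semialgebraic. By (F3), $F(s,\rho,\eps)\sim c(s,\rho)\,\eps^{-\beta(s,\rho)}$ as $\eps\downarrow0$, where $\beta(s,\rho)$ takes finitely many nonnegative rational values. It is nondecreasing in $\rho$, so it equals a number $\beta(s)$ for all small $\rho$. We show that $\alpha=\beta:=\max_s\beta(s)$.

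\emph{Upper bound.} Cover $[0,1]^n$ by finitely many cubes $\{\|p-s\|_\infty<\rho\}$ with $\beta(s,\rho)\le\beta$. Let $S$ be the finite set of all coordinates of their centers. For each $x\in X_\eps$, there are $\sigma\in S$ and a closed interval $T\subset S_x$ of positive length with
\begin{equation}\label{eq:ratio}
\max_{y\in T}|y-\sigma|\le C_0\,\eps^{-\beta}|T|.
\end{equation}
When $e(x)$ is below a fixed threshold, this follows from the asymptotics of $F$ by taking the middle half of a suitable interval. Above the threshold, it follows because $S_x$ contains an interval of fixed length.

The same $T$ and $\sigma$ work for all points near $x$. By compactness, we can therefore require $|T|$ to exceed a positive number that depends only on $\eps$. The best such number is semialgebraic in $\eps$, so by (F3) we can require $|T|\ge\eps^{C_1}$.

Put $\kappa:=\eps^\beta/(2C_0)$, and consider the points $\sigma\pm\frac14\eps^{C_1}(1+\kappa)^i$ for $\sigma\in S$ and integers $i\ge0$. For a fixed $\sigma$, the central gap has length less than $|T|$. A gap that begins at distance $r$ from $\sigma$ has length $\kappa r$. If it contained $T$, then \eqref{eq:ratio} would give $|T|\le\kappa r\le|T|/2$. Hence these points meet $S_x$ for every $x\in X_\eps$. Only $O(\eps^{-\beta}\log(1/\eps))$ of them lie in $Y$.

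\emph{Lower bound.} Suppose $\beta>0$, and fix $s$ with $\beta(s)=\beta$. For small $\rho$, both $c(s,\rho)$ and the threshold on $\eps$ below which $F\ge\frac12c(s,\rho)\eps^{-\beta}$ are positive semialgebraic functions of $\rho$. By (F3), there is an integer $C$ such that
\[
F(s,\rho,\eps)\ge\rho^C\eps^{-\beta}\qquad\text{for small $\rho$ and }\eps\le\rho^C .
\]
Take an integer $l>C$ with $\beta':=\beta-C/l>0$, and set $\rho=\eps^{1/l}$. By (F2), there is a semialgebraic arc $x(t)$ with $e(x(t))=t$ along which, for small $t$,
\[
p_j\to s_j\quad\text{and}\quad 0<q_j-p_j\le4t^{\beta'}|p_j-s_j|\qquad\forall j.
\]
By (F3), $p_j-s_j\sim c_jt^{r_j}$ with $c_j\ne0$ and $r_j>0$, and $dp_j/dt\sim c_jr_jt^{r_j-1}$.

For $t\in[\eps,2\eps]$, the point $x(t)$ lies in $X_\eps$. If $x(t)\in R_y$, then $y\in[p_j,q_j]$ for some $j$, so $|p_j(x(t))-y|=O(\eps^{\beta'+r_j})$. For a fixed $y$, this confines $t$ to a set of measure $O(\eps^{1+\beta'})$. Hence $N(\eps)=\Omega(\eps^{-\beta'})$. Letting $l\to\infty$ gives $\alpha\ge\beta$.

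The two alternatives in the theorem follow from \eqref{eq:equiv}, according to whether $\alpha=0$ or $\alpha>0$. \qed

\subsection{Proof of Proposition~\ref{prop:regular}}

The point added at iteration $k$ is $y^k=y^*(x^k)$. Consider the iterations with $x^k\in X_\eps$. By (F3), $\eps^C\le G\le C$ on $X_\eps$. So the values $G(x^k)$ fall into $O(\log(1/\eps))$ dyadic ranges $[\lambda,2\lambda)$.

Fix a smallest subcover of $X_\eps$. Group the iterations by their dyadic range and by a member $R_{\bar y}$ of the subcover that contains $x^k$. Within a group, $g(x^k,\bar y)>0$ gives $\|y^k-\bar y\|^2<2\lambda/c_1$. For $j<k$, the constraint $g(x^k,y^j)\le0$ gives $\|y^j-y^k\|^2\ge\lambda/c_2$. A volume comparison bounds the size of each group by $(1+2\sqrt{2c_2/c_1})^{d_y}$. There are $O(N(\eps)\log(1/\eps))$ groups, which proves the claim. \qed

\end{document}
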